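\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Approaching the Exact Minimax Bias in Polynomial Time: Linear Mixed Models with a Common Design and Unknown Variance Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum density power divergence estimator for Linear Mixed Models (LMMs) has a most robust tuning parameter, but even at that value its sensitivity grows with the group size. We show that the best robustness available to any estimator can be approached in polynomial time. We consider normal LMMs whose groups share one design and which have a fixed number of unknown variance components. For every fixed contamination level $\eps<1/2$ and every fixed $\eta>0$, we construct an estimator of the fixed effects, of the covariance matrix, or of both, whose error is at most the exact minimax bias plus $\eta$. Outliers may be added to the sample or may replace observations adversarially. Sample size and running time are polynomial in the dimension, with an exponent that depends on $\eps$, $\eta$ and the number of components. The same result holds for a normal mean with unrestricted covariance matrix. The estimator of the fixed effects can be made to agree with maximum likelihood, with probability tending to one, on clean data. We also study the minimax bias of $k$ fixed effects under replacement as $\eps\to0$. It is asymptotic to $\sqrt{2\pi}J_k\eps$, whether or not the variance components are known, where $J_2=2/\sqrt3$ and $2/\sqrt3\le J_k<1.27$ for all $k\ge2$. Hence the classical two-point lower bound, which corresponds to $J_1=1$, is not attainable for $k\ge2$.

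\bigskip\noindent\textbf{Keywords:} Linear Mixed Models, Minimax Bias, Polynomial Time, Robustness.
\end{abstract}

\section{Introduction}

Repeated measurements on independent subjects are commonly described by a \textit{Linear Mixed Model} (LMM). A few outlying subjects can ruin the normal-theory estimates, and several robust alternatives exist. They include the S-estimators of \citet{Copt2006} and \citet{Lopuhaa2023}, the robustified score equations of \citet{Koller2013}, and the composite estimators of \citet{Agostinelli2016}. All aim at some combination of small bias under contamination, high efficiency at the model, and feasible computation.

\citet{Saraceno2020} pursued these aims with the minimum density power divergence estimator (MDPDE) of \citet{Basu1998}. They found that its robustness is not monotone in the tuning parameter $\alpha$. For groups of size $p$, the gross-error sensitivity of the fixed effects is smallest at $\alpha^\ast=1/(p+1)$. This identifies the most robust member of one family. It leaves open how much bias is unavoidable, and whether a computable estimator can reach that limit.

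The limit is the \textit{minimax bias}, which the median attains for a univariate location \citep{Huber1964}. In higher dimensions, minimum distance estimators come within a constant factor of it \citep{Donoho1988,He1993}. The bias of the halfspace and projection medians is also known \citep{ChenTyler2002,Adrover2002}. None of these estimators is known to be computable in polynomial time.

Polynomial-time methods with small bias in high dimension began with \citet{DKKLMS2016} and \citet{Lai2016}. The work closest to ours is \citet{DKKLMS2018}, which treats added outliers at a small level $\eps$. With known covariance, their estimator of a normal mean comes within a factor of about $\sqrt2$ of the minimax bias. With unknown covariance it comes within an unspecified constant factor, in time quasi-polynomial in $1/\eps$. \citet{DKPP2023} reach the order $\eps$ in almost linear time when the covariance is known. For replaced observations, \citet{DKS2017} reach that order for known covariance with an exponent that grows as $\eps\to0$, and they show that statistical query algorithms cannot avoid such growth.

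In this paper we remove the constant factor, for unknown variance components, both types of contamination and every fixed $\eps<1/2$. We assume that all groups share one design, and that either the number of variance components is fixed or the model is that of a normal mean with unrestricted covariance. The error of our estimator exceeds the exact minimax bias by an arbitrarily small fixed amount. We do not need a formula for that bias. This matters because, as we also prove, under replacement it is not given by the usual comparison of two parameter values.

The construction starts from a reading of $\alpha^\ast$. In standardized coordinates the MDPDE gives the weight $e^{-Q(x)}$ to an observation, with $Q(x)=\alpha|x|^2/2$. The mean square of $Q$ under the model is $\alpha^2p(p+2)/4$, so $\alpha^\ast$ keeps the exponent of order one. We keep the exponent small in the same norm, but let a convex program choose it among all polynomials of a given degree. The weighted sample then yields an explicit density for which the true parameter is still plausible, and this density matters only in a bounded number of directions.

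Several ingredients are borrowed. Hermite moments followed by a low-dimensional search appear in \citet{DKS2017} and \citet{Chen2025}. We select the directions from a gradient matrix, as \citet{DKKTZ2021} do for halfspaces. Our initial estimator rests on \citet{Ivkov2022}.

Section~\ref{sec:weights} presents the downweighting for general normal observations. Section~\ref{sec:lmm} defines the estimator for LMMs and states the two theorems. Section~\ref{sec:conclusions} concludes. All proofs are in the Supplementary Material that follows it.

\section{Polynomial downweighting for normal observations}
\label{sec:weights}

For $\theta=(\mu,V)$, let $P_\theta=N_p(\mu,V)$. Write $\gamma=N_p(0,I)$ and $L_\theta=dP_\theta/d\gamma$. Unless stated otherwise, integrals and the norms $\|\cdot\|_s$ refer to $\gamma$. We write $Pg$ for the mean of $g$ under $P$.

Fix $\eps\in(0,1/2)$. Set $(a,b)=(1-\eps,0)$ for \textit{additive} contamination and $(a,b)=(1,\eps)$ for \textit{replacement} contamination. Put
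\[
\Delta(\theta,P)=\sup_{0\le g\le1}\,(aP_\theta g-Pg),
\]
and call $\theta$ \textit{compatible} with the probability $P$ if $\Delta(\theta,P)\le b$. In the additive case this means that $P=(1-\eps)P_\theta+\eps H$ for some probability $H$. In the replacement case it means that $\TV(P,P_\theta)\le\eps$.

We observe $n$ vectors, with empirical distribution $\PP_n$, and denote the true parameter by $\theta^\ast$. In the additive case, $\lceil(1-\eps)n-n^{2/3}\rceil$ independent draws from $P_{\theta^\ast}$ are mixed with arbitrary vectors. In the replacement case, up to $\eps n+n^{2/3}$ out of $n$ independent draws are overwritten. The outliers may depend on the clean draws. The term $n^{2/3}$ ensures that independent sampling from a compatible $P$ is covered, with probability tending to one. In both cases the empirical distribution $\PP^\circ$ of the clean draws satisfies
\begin{equation}\label{eq:sample}
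a\PP^\circ g\le\PP_ng+b+n^{-1/3}\qquad(0\le g\le1).
\end{equation}

Suppose that the data have been standardized so that $\theta^\ast$ lies in
\[
\cG(C_0)=\{(\mu,V):|\mu|\le C_0,\ C_0^{-1}I\preceq V\preceq C_0I,\ \|V-I\|_F\le C_0\}.
\]
Let $\Psi(t)=e^{-t}$ for $t\ge0$ and $\Psi(t)=1-t$ for $t<0$. Among the polynomials of degree at most $M$, let $Q$ minimize the strongly convex objective function
\begin{equation}\label{eq:objective}
H_n(Q)=\PP_n\Psi(Q)+\frac\lambda2\|Q\|_2^2 .
\end{equation}
Its estimating equations are
\begin{equation}\label{eq:estimating}
\PP_n(wq)=\lambda\int Qq\qquad(\deg q\le M),\qquad w=\min(1,e^{-Q}).
\end{equation}
Thus $Q$ is the exponent of the weights, and $\lambda Q$ is the Hermite expansion of the weighted sample up to degree $M$.

Let $T_\rho g(x)=\E\,g(\rho x+\sqrt{1-\rho^2}\,\xi)$, where $\xi\sim\gamma$. This operator multiplies Hermite polynomials of degree $j$ by $\rho^j$. Define
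\begin{equation}\label{eq:F}
F=\lambda T_\rho Q .
\end{equation}
The polynomial $F$ need not be close to the density of the contaminated distribution, which may not even have one. Nevertheless it can take the place of that distribution.

\begin{proposition}\label{prop:F}
For $C_0\ge1$ and $\delta>0$ there are $\rho$, $\lambda$, $M$ and $C$, depending only on $C_0$ and $\delta$, with the following property. Let $\zeta\in(0,1)$ and $n\ge(2p/\zeta)^C$. With probability at least $1-\zeta$, in every affine coordinate system in which $\theta^\ast\in\cG(C_0)$,
\[
\|F\|_2^2\le\lambda,\qquad \int F\le1,\qquad\int F_-\le\delta,\qquad
\int(aL_{\theta^\ast}-F)_+\le b+\delta .
\]
For an uncontaminated sample, the same holds with $(a,b)=(1,0)$.
\end{proposition}

\section{The estimator for Linear Mixed Models}
\label{sec:lmm}

We consider the following two parameter spaces $\Theta$.

\begin{enumerate}[label=(MM\arabic*),leftmargin=*]
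\item The groups follow $Y_i=X\beta+\sum_{j=1}^rZ_ju_{ij}+e_i$, with independent $u_{ij}\sim N(0,\sigma_j^2I)$ and $e_i\sim N(0,\sigma_0^2I_p)$. The known matrices $X$ ($p\times k$, of rank $k$) and $Z_j$ are arbitrary but do not depend on $i$. Hence
\[
\mu=X\beta,\qquad V=\sigma_0^2I_p+\sum_{j=1}^r\sigma_j^2Z_jZ_j^\top,\qquad\sigma_0^2>0,\quad\sigma_j^2\ge0 .
\]
\item The mean $\mu\in\R^p$ and the positive definite matrix $V$ are unrestricted. Here $k=p$.
\end{enumerate}

Let $\cX$ and $\cV$ be the linear spans of the possible means and of the possible covariance matrices. The loss of an estimate $t=(m,S)\in\cX\times\cV$ is defined by
\[
\ell(t,\theta)^2=\omega_1\,(m-\mu)^\top V^{-1}(m-\mu)+\omega_2\,\|V^{-1/2}(S-V)V^{-1/2}\|_F^2 .
\]
Under (MM1), $(\omega_1,\omega_2)$ may be $(1,0)$, $(0,1)$ or $(1,1)$. Under (MM2) we only consider $(1,0)$, which we call the \textit{fixed effects loss}. A component of $t$ with zero weight is ignored.

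For $K\subset\Theta$, put $\rad K=\inf_t\sup_{\theta\in K}\ell(t,\theta)$. The minimax bias is
\begin{equation}\label{eq:B}
B(\eps)=\inf_T\ \sup_{\Delta(\theta,P)\le b}\ell(T(P),\theta)
=\sup_P\ \rad\{\theta\in\Theta:\Delta(\theta,P)\le b\},
\end{equation}
where $T$ ranges over all functionals. It depends on the design, the loss and the type of contamination.

The estimator has four steps. The constants $C_0,\delta,\tau$ are chosen in Section SM--4.

\begin{enumerate}[label=\textit{Step \arabic*.},leftmargin=*]
\item Compute the initial estimate $\theta_0\in\Theta$ of Lemma~\ref{lem:pilot}. Change coordinates so that $P_{\theta_0}=\gamma$, keeping the notation $\Theta,\cX,\cV$.

\item Compute $F$ from \eqref{eq:objective} and \eqref{eq:F}, and let $\Gamma=\int\nabla F\,\nabla F^\top$. Under (MM1), add $\sum_jA_j^2$ to $\Gamma$, where $(A_j)$ is a Frobenius-orthonormal basis of $\cV$. With $\Pi$ the orthogonal projection on $\cX$, let $W$ be spanned by the eigenvectors of $\Pi\Gamma\Pi$ with eigenvalue above $\tau^2$. Let $W^+$ be spanned by $W$ and one unit vector $e_0\in\cX\cap W^\perp$. If $W=\cX$, let $W^+=W$.

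\item Let $\Theta_0=\{\theta\in\Theta\cap\cG(C_0):\mu\in W^+\}$ and $\bar F=F$. Under (MM2), require also that $V$ is the identity on $(W^+)^\perp$, and let $\bar F$ instead be the conditional mean of $F$ under $\gamma$ given the projection on $W^+$. On a $\tau$-net of $\Theta_0$, estimate
\[
D(\theta)=\int(aL_\theta-\bar F)_+
\]
by simulation. Let $\cK$ consist of the net points whose estimate is at most $b+4\delta$.

\item Return a minimizer $\hat t$ of $\max_{\theta\in\cK}\ell(t,\theta)$ over $t\in W\times\cV$, expressed in the original coordinates.
\end{enumerate}

The single direction $e_0$ stands for all the directions in which contamination can hide from $F$.

\subsection{Minimax bias and efficiency}

Polynomial time refers to the size of the input. We treat eigendecompositions, convex programs and normal simulation as exact. The inequalities in the proofs leave room for polynomially small numerical errors.

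\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1/2)$ and $\eta>0$. Assume (MM1) with a fixed $r$ and any of the three losses, or (MM2) with the fixed effects loss. Consider either type of contamination. There are choices of the tuning constants, and a constant $C$, depending only on $\eps$, $\eta$ and (under (MM1)) $r$, such that the following hold for every $p$ and every design.
\begin{itemize}
\item[(i)] The randomized estimator $\hat t$ is computable in polynomial time, with exponent at most $C$. If $\zeta\in(0,1)$ and $n\ge(2p/\zeta)^C$, then for every $\theta^\ast\in\Theta$ and every choice of the outliers,
\[
\Pr\{\ell(\hat t,\theta^\ast)\le B(\eps)+\eta\}\ge1-\zeta .
\]
\item[(ii)] For every $n$ and every estimator, there are a compatible pair $(\theta,P)$ such that, on $n$ independent draws from $P$, the loss at $\theta$ is at least $B(\eps)-\eta$ with probability at least $1/C$.
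\item[(iii)] Consider the fixed effects loss, and let $\tilde\theta=(\tilde\mu,\tilde V)\in\Theta$ be any other estimator. There is a polynomial-time rule that returns either $\tilde\mu$ or $\hat t$ and still satisfies (i). If the data are uncontaminated and $\tilde\theta$ is consistent, the rule returns $\tilde\mu$ with probability tending to one as $n\to\infty$.
\end{itemize}
\end{theorem}

When $\tilde\theta$ is a consistent maximum likelihood estimator, part (iii) gives full asymptotic efficiency for the fixed effects. At a prescribed level $\eps$, efficiency at the model therefore costs nothing in maximum bias.

\subsection{Sensitivity}

We now describe $B(\eps)$ for small $\eps$. Put $\kappa=\sqrt{2/\pi}$, so that $\|h^\top x\|_1=\kappa|h|$. Let $J_k$ be the supremum of the Euclidean circumradii of the sets
\begin{equation}\label{eq:J}
\{h\in\R^k:\ \|f-h^\top x\|_1\le\kappa\},\qquad f\in L^1(N_k(0,I)).
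\end{equation}

\begin{theorem}\label{thm:slope}
Consider the fixed effects loss in a given model of type (MM1) or (MM2), or in such a model with $V$ known.
\begin{itemize}
\item[(i)] Under replacement, $B(\eps)/\eps\to\sqrt{2\pi}\,J_k$ as $\eps\to0$.
\item[(ii)] Under additive contamination, all limit points of $B(\eps)/\eps$ as $\eps\to0$ lie between $\sqrt{\pi/2}$ and $\sqrt{\pi/2}\,J_k$.
\item[(iii)] $J_1=1$, $J_2=2/\sqrt3$, and $2/\sqrt3\le J_k<1.27$ for every $k\ge2$.
\end{itemize}
\end{theorem}

The limit in (i) involves neither $p$ nor the random effects, so ignorance of the variance components has no first-order cost. Comparing two parameter values only gives the slope $\sqrt{2\pi}$, which is that of the univariate median. For $k\ge2$, three parameter values force a strictly larger slope. Jung's theorem, used in this context by \citet{DKKLMS2018}, gives $J_k\le\sqrt{2k/(k+1)}$. Part (iii) shows that this bound is not sharp for large $k$.

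\subsection{Two examples}

The vision acuity model of \citet{Saraceno2020} satisfies (MM1) with $p=k=12$. By Theorem~\ref{thm:slope}, its minimax slope lies in $[1.25,1.60]$ under additive contamination and in $[2.89,3.19]$ under replacement. For comparison, take the influence function in Section 3.3 of that paper, with a common $X$, and sum it over the groups. In the norm of our loss its supremum is
\[
(1+\alpha)^{p/2+1}(e\alpha)^{-1/2}\ \ge\ \sqrt{p+1}.
\]
For $p=12$ the minimum over $\alpha$ is about $3.67$, and this is already under additive contamination.

Next consider the random coefficient model $Y_i=X(\beta+u_i)+e_i$, where $u_i\sim N_k(0,G)$ and $G$ is unrestricted. The least squares estimates within groups are $N_k(\beta,\Omega)$, with $\Omega=G+\sigma_0^2(X^\top X)^{-1}$ and $\Omega^{-1}=X^\top V^{-1}X$. Any finitely many matrices $\Omega$ arise from one small value of $\sigma_0^2$, and then the residuals have the same law under all of them. By Helly's theorem, finite sets determine \eqref{eq:B}. Hence the minimax bias for $\beta$ is that of (MM2) in dimension $k$, and Theorem~\ref{thm:main} applies to the group estimates. For a random intercept and slope, the minimax slope under replacement is exactly $\sqrt{8\pi/3}$.

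\section{Conclusions}
\label{sec:conclusions}

For normal LMMs with a common design and a fixed number of variance components, polynomial time suffices to approach the exact minimax bias at any fixed level $\eps<1/2$. For the fixed effects this can be combined with full efficiency at the model.

The result concerns what is possible in principle. The exponent is very large, the level $\eps$ must be supplied, and we have not implemented the procedure. Designs that vary between groups are not covered, nor is the estimation of an unrestricted covariance matrix. We have no closed form for $B(\eps)$ at fixed $\eps$, and we have not determined $J_k$ for $k\ge3$. We conjecture that it equals $2/\sqrt3$.

\section*{Supplementary Material}

Section SM--1 collects facts on normal distributions and constructs the initial estimate. Section SM--2 proves Proposition~\ref{prop:F}. Section SM--3 shows that the minimax bias is stable, uniformly in the dimension. Sections SM--4 and SM--5 prove the two theorems.

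\subsection*{SM--1\quad Normal distributions and the initial estimate}

The Hellinger affinity between $P_\theta$ and $\gamma$ is
\[
\prod_{i=1}^p\Big(\frac{2\sqrt{v_i}}{1+v_i}\Big)^{1/2}\exp\{-\mu^\top(I+V)^{-1}\mu/4\},
\]
where $v_i$ are the eigenvalues of $V$. We use the following facts. Their constants do not depend on $p$.

\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item A positive lower bound on this affinity implies $\theta\in\cG(C_0)$ for some $C_0$. Conversely, any two members of $\cG(C_0)$ have affinity at least $c(C_0)>0$. Hence, for normal laws, having affinity bounded below is transitive up to constants.

\item On $\cG(C_0)$, use the distance $|\mu-\mu'|+\|V-V'\|_F$. By Pinsker's inequality, $\theta\mapsto P_\theta$ is Lipschitz in total variation. The norms that define $\ell(\cdot,\theta)$ are uniformly equivalent, and $\ell(t,\theta)$ is Lipschitz in $\theta$ for bounded $t$.

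\item On $\cG(C_0)$, $\int L_\theta^{1+c}$ is bounded for $c=1/(2C_0)$. Indeed, with $A=V-I$, this integral equals
\[
\det(I+A)^{-c/2}\det(I-cA)^{-1/2}\exp\{c(1+c)\mu^\top(I-cA)^{-1}\mu/2\},
\]
and the terms linear in $A$ cancel in the logarithm of the two determinants. By H\"older's inequality, $P_\theta g\le C(\gamma g)^{c/(1+c)}$ for $0\le g\le1$.

\item $T_\rho L_\theta=L_{\theta^\rho}$, where $\theta^\rho=(\rho\mu,\rho^2V+(1-\rho^2)I)$. If $(0,I)$ and $\theta$ belong to $\Theta\cap\cG(C_0)$, so does $\theta^\rho$.
\end{enumerate}

We also need a uniform law of large numbers. Consider the functions
\begin{equation}\label{eq:class}
\min(1,e^{-q_1})\min(1,q_2^2)\quad\text{and}\quad 1\{q_1>0\},\qquad\deg q_1,\ \deg q_2\le M .
\end{equation}
They are products of at most two $[0,1]$-valued functions from VC-subgraph classes of dimension $O((p+1)^M)$. The uniform entropy bound \citep[Theorems 2.6.7 and 2.14.1]{vdVW1996} gives
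\begin{equation}\label{eq:ulln}
\E\sup_g|\PP^\circ g-P_{\theta^\ast}g|\le C\sqrt{(p+1)^M/n}.
\end{equation}
By Markov's inequality, the supremum is below any given constant with probability at least $1-\zeta$ once $n\ge(2p/\zeta)^C$, for a suitable $C$. The class \eqref{eq:class} is invariant under affine changes of coordinates, so these may depend on the data.

\begin{lemma}\label{lem:pilot}
There are $C_0$ and $C$, depending only on $\eps$, with the following property. For $n\ge(2p/\zeta)^C$, one can compute in polynomial time a point $\theta_0\in\Theta$ such that, with probability at least $1-\zeta$, $\theta^\ast\in\cG(C_0)$ in the coordinates where $P_{\theta_0}=\gamma$.
\end{lemma}

\begin{proof}
We use the main theorem of \citet{Ivkov2022}, with inlier fraction $1/3$. Suppose that at most two thirds of a normal sample of size at least $(2p)^{C}$ are replaced adversarially. Their polynomial-time algorithm returns a list of normal laws of bounded length. With probability at least $0.99$, some member is at total variation distance at most $1-c_0$ from the truth, where $c_0>0$ is absolute. Added outliers are a special case of replaced ones. We run the algorithm on $O(\log n)$ disjoint random blocks and merge the lists, which reduces the failure probability below $\zeta/2$. Let $G$ be a good member of the merged list.

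Call two members \textit{distant} if their affinity is less than $c_1$. Retain a member with density $g$ if $\PP_n\{g>g'\}>1/2$ for the density $g'$ of every member distant from it. For the good member, $G\{g\le g'\}<c_1$. By (G1) and (G3), we can choose $c_1=c_1(\eps)$ so that $P_{\theta^\ast}\{g\le g'\}\le(1-2\eps)/8$. The set $\{g>g'\}$ is defined by a quadratic, so \eqref{eq:sample} and \eqref{eq:ulln} give
\[
\PP_n\{g>g'\}\ge1-\eps-3(1-2\eps)/8>1/2 .
\]
Thus $G$ is retained. Two retained members cannot be distant. By (G1), every retained member has affinity bounded below with $P_{\theta^\ast}$.

Standardize by any retained member. Then $\theta^\ast\in\cG(C_1)$ for a known $C_1=C_1(\eps)$. Find $\theta_0$ in the nonempty convex set $\Theta\cap\cG(2C_1)$, and apply (G1) again.
\end{proof}

\subsection*{SM--2\quad Proof of Proposition \ref{prop:F}}

The main point is that a smoothed test is close to a square, whose degree does not depend on the dimension.

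\begin{lemma}\label{lem:square}
For $\rho\in(0,1)$ and $\delta_1>0$ there is an $M$ such that, for every $p$ and every measurable $g:\R^p\to[0,1]$, some polynomial $q$ of degree at most $M/2$ satisfies $\|T_\rho g-q^2\|_2\le\delta_1$.
\end{lemma}

\begin{proof}
Let $u=(T_\rho g)^{1/2}$, which takes values in $[0,1]$. We have
\[
\nabla T_\rho g(x)=\frac{\rho}{\sqrt{1-\rho^2}}\,\E\big[\xi\,g(\rho x+\sqrt{1-\rho^2}\,\xi)\big].
\]
Cauchy--Schwarz and $g^2\le g$ give $|\nabla u|^2\le\rho^2/\{4(1-\rho^2)\}$. For $s\in(0,1)$, the Hermite expansion and $(1-s^j)^2\le j(1-s)$ then give
\[
\|u-T_su\|_4^4\le\|u-T_su\|_2^2\le(1-s)\,\frac{\rho^2}{4(1-\rho^2)} .
\]
Fix $s$ so that this is small.

We approximate $T_su$ in $L^4$ by the complex-analytic argument of \citet{Eskenazis2020}. By duality, the $L^4$ distance from $T_su$ to the polynomials of degree at most $m$ is the supremum of $\int fT_su$ over all $f$ with $\|f\|_{4/3}\le1$ that are orthogonal to these polynomials. By \citet{Epperson1989}, $T_z$ is a contraction of $L^4(\gamma)$ for complex $z$ in the lens
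\[
\mathcal L=\{z:\ |z+i/\sqrt3|<2/\sqrt3,\ |z-i/\sqrt3|<2/\sqrt3\},
\]
which contains $(-1,1)$. Therefore $z\mapsto\int fT_zu$ is holomorphic and bounded by $1$ on $\mathcal L$. It vanishes to order $m+1$ at $0$.

Let $\psi$ map $\mathcal L$ conformally onto the unit disc, with $\psi(0)=0$. Schwarz's lemma gives $|\int fT_su|\le|\psi(s)|^{m+1}$, which tends to zero independently of $p$. So $\|u-q\|_4$ can be made as small as we wish with a degree independent of $p$ and $g$. Finally, $\|u^2-q^2\|_2\le\|u-q\|_4(2+\|u-q\|_4)$.
\end{proof}

We now prove the proposition. Taking $q=Q$ in \eqref{eq:estimating} gives $\lambda\|Q\|_2^2=\PP_n(wQ)\le1$. Hence $\|F\|_2\le\|\lambda Q\|_2\le\sqrt\lambda$. Since $1-w\le|Q|$, also $\gamma(1-w)\le\lambda^{-1/2}$. Taking $q=1$ gives $\int F=\PP_nw\le1$.

By (G2)--(G4), choose $\rho$ and $\lambda$ so that
\[
\TV(P_{\theta^\ast},P_{(\theta^\ast)^\rho})\le\delta/6,\qquad P_{\theta^\ast}(1-w)\le\delta/6 .
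\]
These choices do not involve $M$. Next choose $\delta_1\le\delta/(6\sqrt\lambda)$ so small that $0\le h\le1$ and $\gamma h\le\delta_1$ imply $P_{\theta^\ast}h\le\delta/6$. Take $M$ from Lemma~\ref{lem:square}.

Given $0\le g\le1$, let $q$ be as in that lemma. The operator $T_\rho$ is self-adjoint, so \eqref{eq:estimating} yields
\[
\int gF=\lambda\int Q\,T_\rho g\ \ge\ \lambda\int Qq^2-\sqrt\lambda\,\delta_1\ \ge\ \PP_n(wq^2)-\delta/6 .
\]
The choice $g=1\{F<0\}$ gives $\int F_-\le\delta$.

Now apply \eqref{eq:sample} and \eqref{eq:ulln} to $w\min(1,q^2)$. On an event of probability at least $1-\zeta$ that does not depend on $g$,
\[
\PP_n(wq^2)\ge aP_{\theta^\ast}\{w\min(1,q^2)\}-b-\delta/3 .
\]
Since $\|\min(1,q^2)-T_\rho g\|_1\le\delta_1$, our choices give
\[
P_{\theta^\ast}\{w\min(1,q^2)\}\ge P_{\theta^\ast}T_\rho g-\delta/3\ge P_{\theta^\ast}g-\delta/2 .
\]
Combining the three displays, $\int gF\ge aP_{\theta^\ast}g-b-\delta$. Take $g=1\{aL_{\theta^\ast}>F\}$. For an uncontaminated sample, \eqref{eq:sample} holds with $(a,b)=(1,0)$ and the proof is unchanged. \qed

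\subsection*{SM--3\quad Stability of the minimax bias}

Proposition~\ref{prop:F} gives only approximate compatibility. The next lemma shows that this is enough.

\begin{lemma}\label{lem:stable}
For $\eta>0$ there are $\delta_0>0$ and $N$, depending only on $\eps$ and $\eta$, such that the following holds for every probability $P$. Every nonempty
\[
K\subset\{\theta\in\Theta:\Delta(\theta,P)\le b+\delta_0\}
\]
has a subset of at most $N$ points with radius at least $\rad K-\eta/2$, and $\rad K\le B(\eps)+\eta$. Moreover, $B(\eps)$ is bounded by a constant depending only on $\eps$.
\end{lemma}

\begin{proof}
Require $\delta_0\le(1-2\eps)/4$. Each $P_\theta$ with $\theta\in K$ shares mass at least $1-\eps-\delta_0$ with $P$. Any two of them therefore share mass at least $(1-2\eps)/2$, and their affinity is at least as large. Standardize by one member of $K$. By (G1), $K\subset\cG(C_1)$ with $C_1=C_1(\eps)$. This proves the last assertion.

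\textit{Reduction to $N$ points.} We use a core-set argument in the spirit of \citet{Badoiu2003}. By (G2), the functions $\ell(\cdot,\theta)$, $\theta\in K$, are convex and uniformly Lipschitz on a Euclidean space. They all exceed $\rad K$ outside a ball whose radius depends only on $\eps$.

Run projected subgradient descent in this ball. At the iterate $t_j$, use a function $\ell(\cdot,\theta_j)$ with $\theta_j\in K$ and $\ell(t_j,\theta_j)\ge\rad K-\eta/4$. The dimension-free regret bound \citep{Zinkevich2003} gives, for all $t$ in the ball,
\[
\frac1N\sum_{j=1}^N\ell(t,\theta_j)\ge\frac1N\sum_{j=1}^N\ell(t_j,\theta_j)-\frac{C(\eps)}{\sqrt N}.
\]
Hence $\rad\{\theta_1,\dots,\theta_N\}\ge\rad K-\eta/2$ for some $N=N(\eps,\eta)$. By (G2), fix $\rho=\rho(\eps,\eta)<1$ so that
\[
\rad\{\theta_1^\rho,\dots,\theta_N^\rho\}\ge\rad K-\eta .
\]
These points lie in $\Theta$ by (G4). It remains to show that they are exactly compatible with a single probability.

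\textit{Decomposition.} Write $L_j=L_{\theta_j}$. Truncate the density of the absolutely continuous part of $P$ at $\sum_jL_j$, and add a constant to restore the total mass one. The resulting density $f$ satisfies $f\le1+\sum_jL_j$ and $\int(aL_j-f)_+\le b+\delta_0$. By adding the same constant to the positive and negative parts of $f-aL_j$, we can write
\[
f-aL_j=e_j-d_j,\qquad\int d_j=b+\delta_0,\qquad\int e_j=\eps+\delta_0,
\]
where $0\le e_j,d_j\le2+\sum_lL_l$.

We claim that there is $c=c(\eps,\eta)>0$ such that
\begin{equation}\label{eq:reverse}
0\le u\le2+\sum_lL_l,\quad\int u\ge\eps\quad\Longrightarrow\quad\gamma\{T_\rho u<c\}\le\frac1{4N}.
\end{equation}
By (G3), there is $\Lambda=\Lambda(\eps,\eta)$ such that $g=\min(u,\Lambda)/\Lambda$ has mean at least $\eps/(2\Lambda)$. The reverse hypercontractive inequality \citep{Borell1982} states that $\|T_\rho g\|_{s'}\ge\|g\|_s$ if $s'<s<1$ and $\rho^2\le(1-s)/(1-s')$. Take $s=(1-\rho^2)/2>0$ and $s'=1-(1+\rho^2)/(2\rho^2)<0$. Since $\|g\|_s\ge(\int g)^{1/s}$, this bounds a negative moment of $T_\rho g$. Markov's inequality gives \eqref{eq:reverse}.

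Now require also $\delta_0\le c/(2N)$.

\textit{Replacement.} Here \eqref{eq:reverse} applies to both $e_j$ and $d_j$. Therefore
\[
\int(T_\rho L_j-T_\rho f)_+=\int T_\rho d_j-\int\min(T_\rho d_j,T_\rho e_j)\le\eps+\delta_0-c/2\le\eps .
\]
So every $\theta_j^\rho$ is compatible with the density $T_\rho f$.

\textit{Additive contamination.} The set $E=\{\min_jT_\rho e_j\ge c\}$ has $\gamma(E)\ge3/4$. The function
\[
f'=T_\rho f+\sum_lT_\rho d_l-c1_E
\]
satisfies $f'\ge aT_\rho L_j$ for every $j$, and $\int f'\le1+N\delta_0-3c/4\le1$. So every $\theta_j^\rho$ is compatible with any probability density that dominates $f'$.
\end{proof}

\subsection*{SM--4\quad Proof of Theorem \ref{thm:main}}

Take $C_0$ from Lemma~\ref{lem:pilot}. Take $\delta_0$ from Lemma~\ref{lem:stable}, applied with $\eta/2$, and put $\delta=\delta_0/7$. Take $\rho,\lambda,M$ from Proposition~\ref{prop:F}. We work on the events of Lemma~\ref{lem:pilot} and Proposition~\ref{prop:F}, each applied with $\zeta/3$. Below, the constants in $O(\tau)$ depend only on $\eps$ and $\eta$. We choose $\tau$ last, so that each such term is at most $\min(\delta,\eta/8)$. Under (MM2), read $r=0$.

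\paragraph{Running time.}
The program \eqref{eq:objective} has at most $(p+1)^M$ variables. The objects $\Gamma$ and $\bar F$ are explicit in the Hermite coefficients of $F$. Since $\int|\nabla F|^2\le M\|F\|_2^2$,
\[
\dim W\le(M\lambda+r+1)/\tau^2 .
\]
Thus $\Theta_0$ is a bounded convex set of bounded dimension. A net of bounded size is obtained by projecting a grid on it.

Next, $D(\theta)=a-\int\min(aL_\theta,\bar F)$, and the integrand is at most $|\bar F|$ in absolute value. Its variance is therefore at most $\lambda$. By Chebyshev's inequality, $n$ simulated points give all the required values of $D$ within $\delta$, with probability at least $1-\zeta/3$. We assume that they do. Step 4 is a convex program.

\paragraph{Reflections.}
Let $e\in\cX\cap W^\perp$ be a unit vector and $R=I-2ee^\top$. Define $R\theta=(R\mu,V)$ under (MM1), and $R\theta=(R\mu,RVR)$ under (MM2). In both cases $R$ preserves $\Theta\cap\cG(C_0)$.

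By the choice of $W$, $e^\top\Gamma e\le\tau^2$, so $\|\partial_eF\|_2\le\tau$. Under (MM2), $\partial_e\bar F$ is $e^\top e_0$ times a conditional mean of $\partial_{e_0}F$, so $\|\partial_e\bar F\|_2\le\tau$ as well. The Gaussian Poincar\'e inequality in the direction $e$ gives
\[
\|F-F\circ R\|_2\le2\tau,\qquad\|\bar F-\bar F\circ R\|_2\le2\tau .
\]
Under (MM1), $A=V-I$ lies in $\cV$, because $\theta_0\in\Theta$. Since $\sum_j|A_je|^2\le\tau^2$, we get $|Ae|\le\tau\|A\|_F$. Hence $\|RVR-V\|_F\le4|Ae|=O(\tau)$.

The density of $N(R\mu,RVR)$ with respect to $\gamma$ is $L_\theta\circ R$. Using (G2), we obtain for $\theta\in\Theta\cap\cG(C_0)$ and $\Phi_0\in\{F,\bar F\}$
\begin{align}
\int(aL_{R\theta}-\Phi_0)_+&\le\int(aL_\theta-\Phi_0)_++O(\tau),\label{eq:refl1}\\
\ell((Rm,S),R\theta)&=\{1+O(\tau)\}\,\ell((m,S),\theta).\label{eq:refl2}
\end{align}

\paragraph{The retained set has a good center in $W\times\cV$.}
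By Proposition~\ref{prop:F} and Jensen's inequality, $\int\bar F_+\le1+\delta$. Choose a probability $\hat P$ with density at least $\bar F_+/(1+\delta)$. Then $\Delta(\theta,\hat P)\le D(\theta)+\delta$ for all $\theta$. By Lemma~\ref{lem:stable}, the set
\[
K=\{\theta\in\Theta:D(\theta)\le b+6\delta\}
\]
has radius at most $B(\eps)+\eta/2$. Points of $\cK$ satisfy $D\le b+5\delta$. By \eqref{eq:refl1}, $K$ contains $\cK$ and all its reflections.

Let $(m,S)$ be a center of $K$, and let $m_W$ be the projection of $m$ on $W$. If $m\ne m_W$, take the reflection $R$ along $m-m_W$, so that $m_W=(m+Rm)/2$. For $\theta\in\cK$, convexity and \eqref{eq:refl2} give
\[
\ell((m_W,S),\theta)\le\tfrac12\ell((m,S),\theta)+\tfrac12\{1+O(\tau)\}\,\ell((m,S),R\theta).
\]
Consequently
\begin{equation}\label{eq:center}
\max_{\theta\in\cK}\ell(\hat t,\theta)\le B(\eps)+\eta/2+O(\tau).
\end{equation}

\paragraph{The true parameter has a representative in $\cK$.}
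Fix any $t=(m,S)\in W\times\cV$. We construct $\theta^\circ\in\Theta_0$ such that
\begin{equation}\label{eq:decoy}
D(\theta^\circ)\le b+2\delta,\qquad\ell(t,\theta^\ast)\le\{1+O(\tau)\}\,\ell(t,\theta^\circ).
\end{equation}
Any $v\in\cX$ is either in $W^+$ already, or is mapped into $W^+$ by a reflection $R$ of the above kind. To see this, reflect its component $v_\perp$ orthogonal to $W$ onto $|v_\perp|e_0$. In the first case we take $R=I$. In both cases $Rm=m$.

Under (MM1), apply this to $v=\mu^\ast$ and put $\theta^\circ=R\theta^\ast$. Then \eqref{eq:decoy} follows from Proposition~\ref{prop:F}, \eqref{eq:refl1} and \eqref{eq:refl2}.

Under (MM2), the loss is
\[
\ell(t,\theta^\ast)=\max_{v\ne0}\frac{v^\top(m-\mu^\ast)}{(v^\top V^\ast v)^{1/2}} .
\]
Choose $R$ for a maximizing $v$. Let $P_{\theta^\circ}$ be the product of the marginal of $P_{R\theta^\ast}$ on $W^+$ and the standard normal law on $(W^+)^\perp$. Then $\theta^\circ\in\Theta_0$, and $L_{\theta^\circ}$ is the conditional mean of $L_{R\theta^\ast}$ given the projection on $W^+$. Jensen's inequality, \eqref{eq:refl1} and Proposition~\ref{prop:F} give
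\[
D(\theta^\circ)\le\int(aL_{R\theta^\ast}-F)_+\le b+2\delta .
\]
The direction $Rv\in W^+$ gives the same ratio under $\theta^\circ$ as $v$ gives under $\theta^\ast$. So $\ell(t,\theta^\circ)\ge\ell(t,\theta^\ast)$, and \eqref{eq:decoy} holds.

In both models, the net point nearest to $\theta^\circ$ has $D\le b+3\delta$ by (G2), so it belongs to $\cK$. In particular $\cK$ is nonempty. Now take $t=\hat t$, which is bounded by \eqref{eq:center}. Then \eqref{eq:center}, \eqref{eq:decoy} and (G2) give $\ell(\hat t,\theta^\ast)\le B(\eps)+\eta$. This proves (i).

\paragraph{Part (ii).}
Choose $P$ whose compatible set has radius at least $B(\eps)-\eta/2$. By Lemma~\ref{lem:stable}, at most $N$ of its points have radius at least $B(\eps)-\eta$. Every estimate has loss at least $B(\eps)-\eta$ at one of these points. For at least one of them, this happens with probability at least $1/N$.

\paragraph{Part (iii).}
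Estimate $\int(L_{\tilde\theta}-F)_+$ within $\delta$ by fresh simulation, as above. Return $\tilde\mu$ if the estimate is at most $3\delta$, and return $\hat t$ otherwise.

Suppose that $\tilde\mu$ is returned. Since $\int F\le1$,
\[
\int(F-L_{\tilde\theta})_+\le\int(L_{\tilde\theta}-F)_+\le4\delta .
\]
Proposition~\ref{prop:F} then gives $\Delta(\theta^\ast,P_{\tilde\theta})\le b+5\delta$. The law $P_{\tilde\theta}$ is symmetric about $\tilde\mu$, so the same bound holds for $(2\tilde\mu-\mu^\ast,V^\ast)\in\Theta$. The radius of this pair of parameters is $\ell(\tilde\mu,\theta^\ast)$, and it is at most $B(\eps)+\eta$ by Lemma~\ref{lem:stable}.

For uncontaminated data, Proposition~\ref{prop:F} gives
\[
\int(L_{\tilde\theta}-F)_+\le\delta+\TV(P_{\tilde\theta},P_{\theta^\ast}).
\]
By consistency this is at most $2\delta$ with probability tending to one, and then $\tilde\mu$ is returned. \qed

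\subsection*{SM--5\quad Proof of Theorem \ref{thm:slope}}

\paragraph{Upper bounds in (i) and (ii).}
Here $p$ is fixed, and constants may depend on it. Let $K$ be the compatible set of some $P$, and standardize by one of its members. Every $\theta\in K$ has $\TV(P_\theta,\gamma)\le2\eps$. With $A=V-I$, we have in $L^1(\gamma)$
\[
L_\theta=1+\mu^\top x+\tfrac12(x^\top Ax-\operatorname{tr}A)+O(|\mu|^2+\|A\|_F^2).
\]
The affinity formula shows that $(\mu,A)\to0$ uniformly as $\eps\to0$. The linear term above is injective in $(\mu,A)$, so $|\mu|+\|A\|_F=O(\eps)$.

The signed measure $P-aP_\theta$ has total mass $1-a$ and negative part of mass at most $b$. Its total variation norm is therefore at most $\eps'=1-a+2b$. This equals $\eps$ in the additive case and $2\eps$ under replacement.

Take the density of the absolutely continuous part of $P$ with respect to $\gamma$. Pass to its odd part, and then to the conditional mean given the projection on $\cX$. Call the result $f$. Both operations contract $L^1$, and the first removes the term in $A$. Hence
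\[
\|f-\mu^\top x\|_1\le\eps'+O(\eps^2)\qquad(\theta\in K).
\]
By \eqref{eq:J} and scaling, the means lie in a ball of $\cX$ of radius $J_k\eps'/\kappa+O(\eps^2)$. The loss differs from the Euclidean distance by a factor $1+O(\eps)$. Since $1/\kappa=\sqrt{\pi/2}$, both upper bounds follow.

\paragraph{Lower bounds.}
Fix one value of $V$, and standardize so that $V=I$. Let $K_0$ be a finite subset of a set \eqref{eq:J}, viewed inside $\cX$. By Helly's theorem, its circumradius can be taken arbitrarily close to $J_k$. We may replace $f$ by its odd part.

The probability density proportional to $(1+sf)_+$ equals $1+sf+o(s)$ in $L^1$ as $s\to0$. Its total variation distance from $N(sh,I)$ is therefore at most $s\kappa/2+o(s)$ for every $h\in K_0$. Taking $s=\{2-o(1)\}\eps/\kappa$ proves (i).

For (ii) we use Huber's argument. Let $\Phi$ be the standard normal distribution function. The maximum of the densities of $N(h,I)$ and $N(-h,I)$ has integral $2\Phi(|h|)$. Both laws are thus compatible with one probability when $2(1-\eps)\Phi(|h|)=1$. This gives $|h|\sim\sqrt{\pi/2}\,\eps$.

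\paragraph{The values $J_1$ and $J_2$.}
By the triangle inequality, each set \eqref{eq:J} has diameter at most $2$. The choice $f=0$ gives $J_1=1$, and Jung's theorem gives $J_2\le2/\sqrt3$.

For $k\ge2$, let $h_1,h_2,h_3$ be the vertices of an equilateral triangle of side $2$. Let $f(x)$ be the median of the three numbers $h_j^\top x$. It lies between any two of them, so
\[
\|f-h_j^\top x\|_1+\|f-h_l^\top x\|_1=\|(h_j-h_l)^\top x\|_1=2\kappa\qquad(j\ne l).
\]
All three distances therefore equal $\kappa$, and $J_k\ge2/\sqrt3$.

\paragraph{The bound $J_k<1.27$.}
Consider a set \eqref{eq:J} with circumradius $\varrho>0$. Subtracting a linear function from $f$, we may assume that its circumcenter is $0$. The origin is then a convex combination of points of the set that have norm $\varrho$. Dividing by $\varrho$, we get a finitely supported law $\nu$ on unit vectors, with mean zero, such that
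\[
\|f/\varrho-u^\top x\|_1\le\kappa/\varrho,\qquad|u-u'|\le2/\varrho
\]
for $u,u'$ in its support. For independent $u,u'\sim\nu$ we have $\E|u-u'|^2=2$, and hence $\E|u-u'|\ge\varrho$.

Put $G(x,s)=\nu\{u^\top x>s\}$ and $q=\min(G,1-G)$. For each $x$,
\[
\int_\R q\,ds=\min_m\E_\nu|u^\top x-m|,\qquad
\int_\R G(1-G)\,ds=\tfrac12\E|(u-u')^\top x| .
\]
Let $\bar q(s)$ be the mean of $q(x,s)$ over standard normal $x$, and let $I_0=\int_\R\bar q\,ds$. The first identity gives $I_0\le\kappa/\varrho$. Since $q=G(1-G)+q^2$, the second identity and Jensen's inequality give
\[
I_0\ge\frac{\kappa\varrho}2+\int_\R\bar q^{\,2}\,ds .
\]
Subtracting $I_0/2$ from both sides,
\[
\frac\kappa2\Big(\varrho-\frac1\varrho\Big)\le\int_\R\Big(\frac{\bar q}2-\bar q^{\,2}\Big)ds .
\]

Write $\bar\Phi=1-\Phi$ and $\phi=\Phi'$. Each $u^\top x$ is standard normal, so $\bar q(s)\le\bar\Phi(|s|)$. The last integrand is largest when $\bar q(s)=\min\{1/4,\bar\Phi(|s|)\}$. With $s_0=\Phi^{-1}(3/4)$, integration by parts bounds the integral by
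\[
2\int_{s_0}^\infty\Big(\frac12-2\bar\Phi(s)\Big)s\phi(s)\,ds
=4\int_{s_0}^\infty\phi(s)^2\,ds=\frac2{\sqrt\pi}\,\bar\Phi(\sqrt2s_0).
\]
Thus $\varrho-1/\varrho\le2\sqrt2\,\bar\Phi(\sqrt2s_0)<0.482$. Since $1.27-1/1.27>0.482$, this proves $J_k<1.27$. \qed

\end{document}
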